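# Predicting the Inertial Nash Equilibrium Reached by Better Responses Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a population game with positive switching costs and separable, non-increasing, Lipschitz utilities, sufficiently slow better responses converge to an inertial Nash equilibrium. Gentile, Paccagnan, Ogunsula and Lygeros proved this and asked for a convergence rate. We show that convergence to the limit point admits no computable rate, already for the equal redistribution rule of their numerical study. Specifically, we construct one game with symmetric costs and piecewise affine utilities in which, for every sufficiently small rational step size, no algorithm can tell from a rational initial condition whether a given action ends up with at least 99% or at most 1% of the population. We then consider utilities whose slopes are bounded away from zero. For a fixed game of this kind and a small step size $\tau$, the limit is determined to accuracy $O(\tau)$ after $O(\tau^{-2})$ iterations. This order of accuracy is optimal: in one game whose utilities all have slope $-1$, no algorithm achieves a sufficiently small multiple of $\tau$. The negative results assume exact arithmetic and use exact ties and non-metric costs.

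## I. Introduction

When changing action is costly, a population can come to rest in many configurations. Gentile et al. [1] call these *inertial Nash equilibria*. The equilibrium conditions alone do not single out an outcome, so a prediction must follow the agents from their initial distribution. To this end, [1] introduces a better-response algorithm, proves that it converges to a single equilibrium, and uses it to predict where taxi drivers settle in a city. The question of convergence rates is left open there.

To turn convergence into a prediction, one needs to know when the iterates are close to their limit. The setting looks favourable. The utility of an action depends only on its own load, the utilities have a concave potential, and the step size may be as small as we like. Nevertheless, we show that the algorithm can simulate an arbitrary computation while it converges. A vanishing fraction of the population performs the computation, and the outcome decides where nearly everyone else goes.

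**Contributions.** All results concern the equal redistribution rule of [1], in exact arithmetic and under the hypotheses of the convergence theorem of [1].

i) We construct a fixed game in which, for every sufficiently small rational step size, both termination and the final location of almost the whole population are undecidable (Theorem 1). Hence there is no computable rate of convergence to the limit and no computable bound on the termination time (Corollary 1). Two of the utilities in this game have flat pieces.

ii) We construct a fixed game with utilities $a_i-x_i$ in which the limit cannot be computed to accuracy $C_1\tau$, for a constant $C_1>0$ and any sufficiently small rational $\tau$ (Theorem 2).

iii) We prove that this order is tight. If the slopes are bounded away from zero and $\tau$ is small, an explicit stopping rule achieves accuracy $C_2\tau$, where $C_2$ depends only on the game (Theorem 3). We also show that ties at the limit are necessary for undecidability (Proposition 2).

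**Organization.** Section II presents the model and earlier work. Section III states the negative results, and Section IV describes the games behind them. Section V gives the matching guarantees. Appendix A recalls counter machines, and Appendix B contains the proofs.

**Notation.** The unit simplex of $\mathbb R^n$ is $\mathcal S$. We write $y'$ for the value of a variable $y$ one iteration later. A game is *rational* if its costs are rational and its utilities are piecewise affine with rational coefficients and breakpoints.

## II. Better responses with inertia: definition and example

### A. The model

A population of unit mass chooses among $n$ actions, and $x_i$ denotes the mass on action $i$. Action $i$ has utility $u_i(x_i)$, and a move from $i$ to $j$ costs $c_{ij}$.

**Standing assumption.** Every $u_i:[0,1]\to\mathbb R$ is non-increasing and $L$-Lipschitz. Moreover, $c_{ii}=0$ and $c_{ij}\ge c_{\min}>0$ for $i\ne j$.

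**Definition 1** (Envy and inertial equilibrium, [1]). At $x\in\mathcal S$, action $i$ *envies* action $j$ if $x_i>0$ and $u_j(x_j)-c_{ij}>u_i(x_i)$. The set of actions envied by $i$ is $\mathcal E_i(x)$. The point $x$ is an *inertial Nash equilibrium* if all these sets are empty.

Under the *equal redistribution rule* [1, Sec. VI], each action sends a fraction $\tau$ of its mass to every action it envies:

$$
x_i'=\bigl(1-\tau|\mathcal E_i(x)|\bigr)x_i+\tau\sum_{j:\ i\in\mathcal E_j(x)}x_j. \tag{1}
$$

A run $x(0),x(1),\dots$ *terminates* if some iterate is an inertial equilibrium. The convergence theorem of [1] specializes to this rule as follows.

**Proposition 1** (Convergence, [1, Thm. 3]). *Let $0<\tau\le1/n$ and $\tau<c_{\min}/L$. Every run of (1) converges to an inertial equilibrium $\bar x$. If all entries of $\bar x$ are positive, the run terminates.*

### B. The effect of a tie

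**Example 1.** Let $u_1=-x_1$, $u_2=1-x_2$ and $c_{12}=c_{21}=1$. Action 1 envies action 2 exactly when $x_1>x_2$. Start from $(\frac12+\delta,\frac12-\delta)$. If $\delta=0$, nobody moves. If $0<\delta<\tau/2$, a mass $\tau(\frac12+\delta)$ moves and the run terminates.

An arbitrarily small imbalance thus produces a single pulse of almost fixed size. We will store information in small imbalances, and read and update it with such pulses.

### C. Related work

Piecewise affine maps can simulate Turing machines [2]. Closest to our setting, Chazelle [3] showed that the same holds for diffusive influence systems, in which agents average over neighbours chosen by freely designed tests. Following that work, we compute in homogeneous coordinates whose scale decays. In (1), however, neither the tests nor the weights are free. A test compares two utilities, it controls only the flow between those two actions, and all flows use the same coefficient $\tau$.

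For game dynamics, Andrade, Frongillo and Piliouras [4] proved that reachability is undecidable for continuous-time replicator dynamics in matrix games. Their discrete-time result covers computations of bounded length. Hirota [5] obtained a noncomputable basin probability for continuous-time replicator dynamics in a fixed game. These constructions use general payoff interactions between strategies. Here the utilities are separable, every run converges, and one game works for all small step sizes. For other convergent procedures, earlier lower bounds include PSPACE-completeness of equilibrium selection by homotopy methods [6] and exponentially long imitation sequences in congestion games [7]. We know of no earlier undecidability result for the algorithm of [1].

The intermediate model of Section IV-A is a variant of the Waterfall Model [8], restricted to increments 0 and 1. Computing with the timing of pulses is familiar from spiking neural networks [9].

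## III. Undecidability of the limit

Fix a two-counter machine $\mathcal M$ for which halting on input $N\in\mathbb N$ is undecidable (see Appendix A).

**Theorem 1** (Undecidable outcome). *There are a rational game with symmetric costs, $L=1$ and $c_{\min}\ge2$, an action $R$, and $\tau_0\in(0,1/n]$ with the following property. From $N\in\mathbb N$ and a rational $\tau\in(0,\tau_0]$ one can compute a rational $x(0)\in\mathcal S$ such that:*

- *if $\mathcal M$ does not halt on $N$, the run of (1) never terminates, and $x_R(k)\ge0.99$ for all $k$;*
- *if $\mathcal M$ halts on $N$, the run terminates at a point $\bar x$ with $\bar x_R\le0.01$ and $\min_i\bar x_i\ge1/(2000n)$.*

The game depends on neither $N$ nor $\tau$, and Proposition 1 applies to all its runs. It follows that neither conclusion of that proposition can be made effective.

**Corollary 1** (No computable rate). *Fix the game of Theorem 1 and a rational $\tau\in(0,\tau_0]$.*

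i) *No algorithm returns, for every rational $x(0)$, an index $k$ with $\|x(k)-\bar x\|_\infty\le0.9$.*

ii) *No total computable function of the binary length of $x(0)$ bounds the termination time, even over the runs with $\min_i\bar x_i\ge1/(2000n)$.*

Part i) covers every computable stopping rule, such as the test $\|x(k+1)-x(k)\|\le10^{-6}$ used in [1]. The delay is not caused by agents going back and forth: no agent in our game switches more than seven times.

The game of Theorem 1 uses two utilities with flat pieces to amplify one pulse into a large migration. Without them, an unpredictable displacement of order $\tau$ remains.

**Theorem 2** (Identical slopes). *There are a rational game with utilities $u_i(x_i)=a_i-x_i$ and symmetric costs with $c_{\min}\ge2$, an action $X$, and constants $\omega>0$ and $\tau_0\in(0,1/n]$ with the following property. From $N\in\mathbb N$ and a rational $\tau\in(0,\tau_0]$ one can compute a rational $x(0)\in\mathcal S$ such that*

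$$
\bar x_X\ge\omega\ \text{ if $\mathcal M$ does not halt on $N$},\qquad
\bar x_X\le\omega-\tfrac34\omega\tau\ \text{ if it does}.
$$

*In particular, for each such $\tau$, no algorithm computes $\bar x$ from $x(0)$ with error at most $\omega\tau/4$ in the maximum norm.*

The utilities in Theorem 2 have a strongly concave quadratic potential. Without switching costs, the Nash equilibrium would be unique and would be given by one projection onto $\mathcal S$.

## IV. A population that computes

### A. Races

A *race* with $m$ clocks is specified by a matrix $M\in\{0,1\}^{m\times m}$ whose last row is zero. Its state is a vector $w\in\mathbb Z_{\ge0}^m$. In each round, the *winner* is the least index $i$ minimizing $w_i$. If $i=m$, the race halts. Otherwise, row $M_i$ is added to $w$.

**Lemma 1** (Races simulate counter machines). *There are a race and a computable map $N\mapsto w^N$ such that the race halts from $w^N$ if and only if $\mathcal M$ halts on $N$.*

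### B. Networks of thresholds

Consider a set of actions with integer levels $\operatorname{lev}(v)$ and non-decreasing, 1-Lipschitz *load functions* $\varphi_v:[0,1]\to[-1,1]$. Consider also a set of arcs $(v,w)$, each with $\operatorname{lev}(v)<\operatorname{lev}(w)$ and a *threshold* $b_{vw}\in[-1,1]$. Call an arc *open* if

$$
x_v>0\quad\text{and}\quad\varphi_v(x_v)-\varphi_w(x_w)>b_{vw}.
$$

**Lemma 2** (Networks are games). *There is a game with utilities $u_v=3\operatorname{lev}(v)-\varphi_v$ and symmetric costs, with $c_{\min}\ge2$, in which $v$ envies $w$ exactly when $(v,w)$ is an open arc. If the thresholds are rational, so are the costs.*

### C. The base network

Fix the race of Lemma 1 and set

$$
K=6m,\qquad D=K+1,\qquad\kappa=K+2,\qquad r=8m(\kappa+1)+3.
$$

The network has two main kinds of arcs. *Pipes* stay open throughout the computation, while *switches* compare the masses at their two ends. The *core* consists of the following actions, each with a parameter $\ell_v$ called its *leak*.

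| Action $v$ | Level | Leak $\ell_v$ | Pipes into $v$ from the core |
|---|---|---|---|
| registers $A_j,B_j$ $(0\le j\le m)$ | 4 | 2 | none |
| inhibitor $H$ | 4 | 3 | none |
| $P_i$ $(1\le i\le m)$ | 5 | $r$ | from $A_i$ and $H$ |
| $Q_i$ $(1\le i\le m)$ | 6 | $r$ | from $B_i$ |
| gate $Z$ | 6 | 1 | from every $P_i$ |
| gates $G_{i,g}$ $(1\le i\le m,\ 1\le g\le K)$ | 6 | 3 | from $P_i$ |

There are switches

- from $P_i$ to $Q_i$, for every $i$;
- from $H$ and from every register to $Z$;
- from $A_j$ and from $B_j$ to each of $G_{i,1},\dots,G_{i,K}$, whenever $1\le i,j\le m$ and $M_{ij}=1$;
- from $A_0$ to $G_{m,1}$.

Each core action $v$ also receives a pipe from its own *feeder* $F_v$, of level 3. Halting is detected by an action $X$ of level 6 and an action $Y$ of level 7, with pipes $(B_0,X)$ and $(A_0,Y)$ and a further arc $(X,Y)$. Finally, there are $D+m+r$ *sinks* of level 7. We add pipes to distinct sinks until each feeder has exactly $D$ outgoing pipes and each core action $v$ has exactly $D+m+\ell_v$.

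These actions form the *base network*. Let $n_0$ be their number, and put $\omega=1/(1000n_0)$. Each has load function $\varphi_v(s)=s$. The threshold is $-2\omega$ on pipes, $0$ on switches, and $\omega$ on $(X,Y)$.

### D. One round of the race

Suppose that all pipes are open and that no mass enters the base network. For feeders and core actions, let $z_v(k)$ be $x_v(k)/(1-D\tau)^k$ times a common positive constant, and put

$$
\sigma=\frac{\tau}{1-D\tau},\qquad\mu_\ell=1-(m+\ell)\sigma.
$$

The feeders have constant $z$-values. Define *rest values* $z_v^*=1+\sigma^2/2$ for gates and $z_v^*=1$ for the other core actions. We choose

$$
z_{F_v}=(m+\ell_v)z_v^*-\#\{\text{pipes from the core into }v\}>0. \tag{2}
$$

Let $\nu_v$ be the number of open switches leaving $v$. By (1) and (2), the deviations $y_v=z_v-z_v^*$ of the core actions satisfy

$$
y_v'=\mu_{\ell_v}y_v+\sigma\!\!\sum_{\text{core pipes }(w,v)}\!\!y_w+\sigma\!\!\sum_{\text{open switches }(w,v)}\!\!z_w-\sigma\nu_vz_v. \tag{3}
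$$

A switch $(v,w)$ is open exactly when $z_v>z_w$, so (3) is an autonomous system. Write

$$
d_j=y_{A_j}-y_{B_j},\qquad W_j=y_{P_j}-y_{Q_j},\qquad
\gamma=\frac{\mu_2}{\mu_3}>1,\qquad\rho=\frac{\mu_{3+K}}{\mu_3}<1.
$$

Clock $j$ is stored in the difference $d_j$, with the winner having the largest difference. The inhibitor starts below its rest value, which keeps every switch $(P_j,Q_j)$ closed. Its deficit decays faster than the differences, so the winner's switch eventually opens. The resulting pulse lowers the winner's gates and $Z$, and the switches into them open for exactly one iteration. This multiplies each $d_j$ by $\rho^{M_{ij}}$, up to a common factor, and restores the inhibitor's deficit.

To make this precise, let $t_*\ge1$ be the least integer with

$$
3m\mu_1^{t_*}\le\sigma^3,\qquad
3\Bigl(\frac{\mu_r}{\mu_3}\Bigr)^{t_*}\le\frac{\sigma}{2r}\Bigl(1-\frac1\gamma\Bigr), \tag{4}
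$$

and put $\eta_*=\sigma^2\mu_3^{t_*}/4$.

**Definition 2** (Ready state). The core is *ready for* $w\in\mathbb Z_{\ge0}^m$ if

(a) $\|y\|_\infty\le1/2$, and $-\kappa\sigma\le y_v\le-\sigma/2$ for $H$ and every register;

(b) $y_Z\ge\sigma/2$, and $y_{G_{i,g}}\ge-\sigma/4$, $y_{P_i}\ge-2\sigma$, $W_i\le0$ for all $i,g$;

(c) $d_0=0$, and there is $\eta\in(0,\eta_*]$ with $d_j=\eta\rho^{w_j}\gamma^{-6j}$ for $1\le j\le m$.

**Lemma 3** (One round). *There is $\sigma_0>0$, depending only on $m$, such that the following holds for $0<\sigma\le\sigma_0$. Start (3) in a state that is ready for $w$, and let $i$ be the winner of $w$. Then there is a time $t\ge1$ such that $d_0=0$ at all earlier times, and*

- *if $i\ne m$, the state at time $t$ is ready for $w+M_i$;*
- *if $i=m$, then $d_0<0$ at time $t$.*

The encoding (c) is reproduced exactly. Errors therefore do not accumulate, however many rounds are played.

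### E. The amplifier

For Theorem 1 we add a *reservoir* $R$, a *valve* $V$ and a *tank* $T$, of levels 0, 1 and 2. Their load functions are

$$
\varphi_R(s)=\min\{s-\tfrac1{200},0\},\qquad\varphi_V(s)=s,\qquad\varphi_T(s)=0.
$$

The new arcs are as follows.

| Arc | Threshold | Open when its tail is non-empty and |
|---|---|---|
| $(R,V)$ | $-2\omega$ | $x_V<2\omega+\varphi_R(x_R)$ |
| $(V,T)$ | $2\omega$ | $x_V>2\omega$ |
| $(V,X)$ | $\omega$ | $x_V-x_X>\omega$ |
| $(T,v)$, for each $v$ in the base network | $-\omega$ | $x_v<\omega$ |

The valve rests at $x_V=2\omega$ until $x_X$ drops below $\omega$. It then oscillates around $2\omega$ and passes the content of the reservoir on to the tank.

## V. What can be predicted

The next result matches Theorem 2.

**Theorem 3** (Prediction to order $\tau$). *Assume that there is $\theta>0$ with $u_i(s)-u_i(\tilde s)\ge\theta(\tilde s-s)$ for all $i$ and all $s\le\tilde s$. Let*

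$$
0<\tau\le\min\Bigl\{\frac1n,\frac{\theta c_{\min}}{4L^2n^3}\Bigr\},\qquad U=\max_iu_i(0)-\min_iu_i(1).
$$

*Let $k_0$ be the first iteration of (1) at which every action with a non-empty envy set has mass at most $\tau$. Then*

$$
k_0\le\frac{2U}{c_{\min}\tau^2},\qquad
\|x(k)-x(k_0)\|_1\le\frac{2Ln^3}{\theta}\,\tau\quad\text{for all }k\ge k_0.
$$

In the game of Theorem 2, one constant multiple of $\tau$ is thus achieved after $O(\tau^{-2})$ iterations, while a smaller multiple cannot be achieved by any algorithm. Theorem 1 shows that the assumption $\theta>0$ cannot be dropped.

Call an inertial equilibrium *strict* if $u_i(\bar x_i)>u_j(\bar x_j)-c_{ij}$ whenever $\bar x_i>0$ and $j\ne i$.

**Proposition 2** (Ties are necessary). *There is an algorithm that takes a rational game, a rational $x(0)$, a rational $\tau$ as in Proposition 1, and a rational $\delta>0$, and has the following properties. If it stops, its output is within $\delta$ of $\bar x$ in the maximum norm. It stops whenever $\bar x$ is strict.*

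**Remark 1** (Scope of the negative results). Our initial conditions satisfy exact equalities, and in the non-halting runs $X$ stays indifferent to $Y$. By Proposition 2, some such tie must occur in any undecidability proof. We make no claim about random initial conditions. The results concern the distance to the limit point, and do not exclude rates for reaching an approximate equilibrium.

## VI. Conclusions

The convergence theorem of [1] cannot be supplemented with a computable rate of convergence to the limit, even for one fixed game and an arbitrarily small step size. For slopes bounded away from zero, the best accuracy that can be guaranteed in a fixed game has worst-case order exactly $\tau$. Our games have many actions, and their costs violate the triangle inequality. It remains open whether prediction is decidable for metric costs, and how few actions suffice for undecidability.

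## Appendix A. Preliminaries on counter machines

A two-counter machine has counters $N_1,N_2\in\mathbb Z_{\ge0}$ and finitely many instructions. One of them is *halt*, and each of the others has one of two forms:

- increment a specified counter and go to a specified instruction;
- if a specified counter is zero, go to one specified instruction, and otherwise decrement it and go to another.

On input $N$, the machine starts at its first instruction with counters $(N,0)$.

**Proposition 3** ([10, Ch. 14]). *There is a two-counter machine for which the set of inputs on which it halts is undecidable.*

We may assume that no instruction is its own successor. Indeed, one can alternate between two copies of the program that share the halt instruction.

## Appendix B. Proofs

### Proof of Lemma 1

Regard every non-halting instruction $q$ as testing a counter $\iota(q)$, with outcome $b=0$ if that counter is zero and $b=1$ otherwise. An increment instruction tests the counter it does not increment, and acts in the same way on both outcomes.

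Introduce a clock $\mathsf f_q$ for each instruction, and clocks $\mathsf t_{q,b}$ and $\mathsf e_{q,b}$ for each non-halting $q$ and $b\in\{0,1\}$. Number them in the following order: all $\mathsf e$-clocks, all $\mathsf t_{q,0}$, all $\mathsf t_{q,1}$, and all $\mathsf f$-clocks, with $\mathsf f_{\rm halt}$ last.

Adding a constant to all clocks does not affect the winners, so we work modulo constants. A row of $M$ can then either *raise* a chosen set of clocks by one, or *lower* a chosen set by one. The row is the indicator of the set in the first case and of its complement in the second. Define the rows as follows, where $q'$ is the successor of $q$ under outcome $b$.

- $\mathsf f_q$ lowers $\mathsf t_{q,0}$ and $\mathsf t_{q,1}$.
- $\mathsf t_{q,b}$ lowers $\mathsf e_{q,b}$ and $\mathsf f_{q'}$. If this outcome decrements a counter, it also lowers every $\mathsf t_{p,0}$ such that $p$ tests that counter.
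- $\mathsf e_{q,b}$ raises $\mathsf e_{q,b}$, $\mathsf f_q$, $\mathsf t_{q,0}$ and $\mathsf t_{q,1}$. If $q$ increments a counter, it also raises every $\mathsf t_{p,0}$ such that $p$ tests that counter. These do not include $\mathsf t_{q,0}$.

Encode the configuration $(q;N_1,N_2)$ by setting $\mathsf f_q=0$, $\mathsf t_{p,0}=1+N_{\iota(p)}$ for all $p$, and every other clock to 1. Then $\mathsf f_q$ wins, and the race halts if $q$ is the halt instruction.

Otherwise, after this round, $\mathsf t_{q,0}=N_{\iota(q)}$ and $\mathsf t_{q,1}=0$. By the numbering, the next winner is $\mathsf t_{q,b}$ for the correct outcome $b$. After that round all clocks are still non-negative, because only a positive counter is decremented, and $\mathsf e_{q,b}$ is the only $\mathsf e$-clock equal to zero. It wins, and its row produces the encoding of the next configuration. Take $w^N$ to be the encoding of the initial configuration. ∎

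### Proof of Lemma 2

For an arc $(v,w)$, set $c_{vw}=c_{wv}=3(\operatorname{lev}(w)-\operatorname{lev}(v))+b_{vw}$. For distinct actions not joined by an arc, set $c_{vw}=3|\operatorname{lev}(w)-\operatorname{lev}(v)|+2$. All these costs are at least 2.

Along an arc, the net gain $u_w-u_v-c_{vw}$ equals $\varphi_v-\varphi_w-b_{vw}$. Against an arc, it is at most $-6+2+1<0$. For any other pair, it is at most $\varphi_v-\varphi_w-2\le0$. ∎

### Proof of Lemma 3

Constants in $O(\cdot)$ depend only on $m$. We take $\sigma_0$ small enough that $1/2<\mu_r<\dots<\mu_1<1$ and that the leading terms in part 3 dominate the error terms. For distinct $a,b\in\{1,\dots,r\}$ we use

$$
\sigma\sum_{p=0}^{t-1}\mu_a^{t-1-p}\mu_b^p=\frac{\mu_b^t-\mu_a^t}{a-b}\le\frac{\mu_{\min\{a,b\}}^t}{|a-b|}. \tag{5}
$$

Parts 1 and 2 study the *free evolution*: the solution of (3), from the given ready state, with all switch terms deleted. Part 3 returns to the true evolution.

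**1) In the free evolution, no switch into a gate opens.** By (a), each register satisfies

$$
-\kappa\sigma\mu_2^t\le y_v(t)\le-\tfrac12\sigma\mu_2^t,
$$

and $-\kappa\sigma\mu_2^t\le y_H(t)<0$. By (b) and (5),

$$
y_{P_j}(t)\ge-2\sigma\mu_r^t-\frac{2\kappa\sigma}{r-2}\mu_2^t.
$$

Apply (5) again and recall that $r-3=8m(\kappa+1)$. This gives

$$
y_Z(t)\ge\sigma\mu_1^t\Bigl[\frac12-\frac{2m}{r-1}-\frac{2m\kappa}{r-2}\Bigr]>0,
$$

$$
y_{G_{j,g}}(t)\ge-\sigma\mu_2^t\Bigl[\frac14+\frac2{r-3}+\frac{2\kappa}{r-2}\Bigr]\ge-\tfrac12\sigma\mu_2^t.
$$

Thus, for all $t\ge0$, the value $z_Z$ exceeds that of $H$ and of every register, and each $z_{G_{j,g}}$ exceeds that of every register.

Starting instead from $\|y(0)\|_\infty\le1/2$, inequality (5) gives $|y_{P_j}(t)|,|y_{Q_j}(t)|\le\mu_2^t$, and then $\|y(t)\|_\infty\le3m\mu_1^t$. By (4),

$$
\|y(t)\|_\infty\le\sigma^3\qquad(t\ge t_*). \tag{6}
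$$

**2) The winner leads by more than three iterations.** Put

$$
\alpha_j=\frac{d_j(0)}{r-2}>0,\qquad\beta=\frac{-y_H(0)}{r-3}\ge\frac{\sigma}{2r}.
$$

In the free evolution, $W_j'=\mu_rW_j+\sigma(d_j+y_H)$. Hence

$$
W_j(t)=\mu_r^tW_j(0)+\alpha_j(\mu_2^t-\mu_r^t)-\beta(\mu_3^t-\mu_r^t). \tag{7}
$$

For $t\ge1$, the sum in (5) shows that $(\mu_3^t-\mu_r^t)/(r-3)\ge\sigma\mu_3^{t-1}$. Therefore

$$
W_j(t)\le\eta_*-\tfrac12\sigma^2\mu_3^{t_*}<0\qquad(1\le t\le t_*). \tag{8}
$$

For $t\ge t_*$, equations (7) and (4) give

$$
\bigl|\mu_3^{-t}W_j(t)-(\alpha_j\gamma^t-\beta)\bigr|\le3(\mu_r/\mu_3)^t\le\beta(1-1/\gamma)\le\beta(\gamma-1).
$$

Consequently, for $t\ge t_*$,

$$
\alpha_j\gamma^t\le\beta/\gamma\ \Longrightarrow\ W_j(t)\le0\ \Longrightarrow\ \alpha_j\gamma^t\le\beta\gamma. \tag{9}
$$

Bernoulli's inequality yields

$$
\gamma^{-6m}=(1-\sigma/\mu_2)^{6m}\ge1-K\sigma/\mu_3=\rho.
$$

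Let $j\ne i$. Either $w_j=w_i$ and $j>i$, or $w_j\ge w_i+1$. In both cases, (c) gives $\alpha_j\le\gamma^{-6}\alpha_i$.

Let $s$ be the first time with $W_i(s)>0$. It exists by (9), since $\gamma>1$, and $s>t_*$ by (b) and (8). Applying (9) at time $s-1$ gives $\alpha_i\gamma^{s-1}\le\beta\gamma$. For $j\ne i$ and $t\le s+3$ we then have

$$
\alpha_j\gamma^t\le\alpha_i\gamma^{s-3}\le\beta/\gamma.
$$

Together with (b), (8) and (9), this proves

$$
W_j(t)\le0\qquad(j\ne i,\ 0\le t\le s+3). \tag{10}
$$

**3) Three iterations complete the round.** By parts 1 and 2, the true and free evolutions agree up to time $s$. At that time only the switch $(P_i,Q_i)$ is open, and (6) holds.

*Time $s+1$.* We have $y_{P_i}=-\sigma+O(\sigma^3)$ and $y_{Q_i}=\sigma+O(\sigma^3)$. All other coordinates have their free values, which are $O(\sigma^3)$. By part 1 and (10), all switches are closed.

*Time $s+2$.* We have $y_{P_i}=-\sigma+O(\sigma^2)$ and $y_{Q_i}=\sigma+O(\sigma^2)$. The gates $Z,G_{i,1},\dots,G_{i,K}$ receive pipes from $P_i$, so their deviations are $-\sigma^2+O(\sigma^3)$. Their $z$-values are therefore $1-\sigma^2/2+O(\sigma^3)$. All other coordinates have their free values. In particular, $H$ and the registers have $z$-values $1+O(\sigma^3)$. The open switches are thus exactly those entering $Z,G_{i,1},\dots,G_{i,K}$, and

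$$
\nu_H=\nu_{B_0}=1,\qquad
\nu_{A_j}=\nu_{B_j}=1+KM_{ij}\ \ (j\ge1),\qquad
\nu_{A_0}=\begin{cases}1&i\ne m,\\2&i=m.\end{cases}
$$

*Time $s+3$.* For $H$ and the registers, $y_v=-\nu_v\sigma+O(\sigma^3)$ with $1\le\nu_v\le K+1$. All deviations are $O(\sigma)$, so (a) holds.

Next, $y_Z=(2m+3)\sigma+O(\sigma^2)$, and every other gate has deviation at least $-O(\sigma^2)$. We still have $y_{P_i}=-\sigma+O(\sigma^2)$ and $W_i=-2\sigma+O(\sigma^2)$. For $j\ne i$, the coordinates $P_j$ and $Q_j$ have their free values, since their inputs were free up to time $s+2$ and their switch stayed closed. By (6) and (10), condition (b) holds.

Finally, for $j\ge1$, subtracting the equations (3) for $A_j$ and $B_j$ gives the exact identity

$$
d_j(s+3)=\mu_{3+KM_{ij}}\,d_j(s+2)=\mu_3\mu_2^{s+2}\rho^{M_{ij}}d_j(0).
$$

Also, $d_0=0$ up to time $s+2$. If $i\ne m$, then $d_0(s+3)=0$, and (c) holds for $w+M_i$ with $\eta$ replaced by $\mu_3\mu_2^{s+2}\eta$. If $i=m$, then $d_0(s+3)=-\sigma z_{A_0}(s+2)<0$. ∎

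### Proof of Theorem 1

Apply Lemma 2 to the base network together with the amplifier, so that $n=n_0+3$. Take $\tau_0=\min\{\omega,\sigma_0/2\}$. For $\tau\le\tau_0$ we have $\sigma\le2\tau\le\sigma_0$, and Proposition 1 applies. The proof has four parts.

**1) The initial condition.** Set $d_0=0$ and $d_j=\eta_*\rho^{w^N_j}\gamma^{-6j}$ for $j\ge1$. Put

$$
y_H=y_{B_j}=-\sigma,\qquad y_{A_j}=-\sigma+d_j,\qquad y_Z=\sigma,
$$

and let all other deviations be zero. This state is ready for $w^N$. Together with (2), it defines positive rational $z$-values on the core and the feeders. Give these actions masses proportional to their $z$-values, with rational total $\varepsilon\in(0,\omega\tau/4]$. Set

$$
x_X(0)=\omega,\qquad x_V(0)=2\omega,\qquad x_R(0)=1-3\omega-\varepsilon\ge0.99,
$$

and leave $Y$, $T$ and the sinks empty. We choose $\varepsilon$ outside a finite set, computable from $\tau$, that is specified in part 3.

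**2) The computation.** Call a state *dormant* if

$$
x_R=x_R(0),\qquad x_V=2\omega,\qquad x_T=0,\qquad x_X-x_Y=\omega.
$$

In a dormant state, no arc leaving $R$, $V$, $T$ or $X$ is open. The base network has mass $\omega+\varepsilon<2\omega$, so every pipe with a non-empty tail is open. During the next iteration, the core therefore follows (3), the amplifier is unchanged, and $x_X-x_Y$ increases by $\tau(x_{B_0}-x_{A_0})$. Thus the next state is again dormant if $d_0=0$.

Suppose that $\mathcal M$ does not halt on $N$. By Lemmas 1 and 3, the run is dormant forever. Hence $x_R(k)\ge0.99$ for all $k$. The feeders keep positive mass and their pipes stay open, so the run does not terminate.

Suppose from now on that $\mathcal M$ halts on $N$. By the same lemmas, the run reaches a dormant state with $d_0<0$. At the next time, say $k_1$, the amplifier is still unchanged and $x_X-x_Y>\omega$. Then $X$ sends at least $\tau\omega$ to $Y$, while no arc leaving the amplifier is open. The total mass of $X$, the core and the feeders was at most $\omega+\varepsilon$, so

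$$
\text{at time }k_1+1\text{ this total is at most }\omega+\varepsilon-\tau\omega\le\omega-\tfrac34\omega\tau. \tag{11}
$$

In particular, $(V,X)$ opens at time $k_1+1$, and $x_V(k_1+2)=2\omega(1-\tau)$.

**3) The reservoir drains.** Let $J=\lfloor1/(\omega\tau)\rfloor+1$. In each iteration, $x_V$ is multiplied by $1$, $1-\tau$ or $1-2\tau$. It may also receive $\tau x_R$, in which case $x_R$ is multiplied by $1-\tau$. Hence, for $0\le t\le J$,

$$
x_V(k_1+2+t)=2\omega a+b\,x_R(0),
$$

where $a<1$ and $b\ge0$. Enumerating the possible sequences of operations gives a finite list of rational pairs $(a,b)$ that depends only on $\tau$. Choose $\varepsilon$ so that $x_R(0)\ne2\omega(1-a)/b$ for every listed pair with $b>0$. Then $x_V\ne2\omega$ at all these times.

Suppose that $x_R>0.01$ throughout these $J$ iterations. In each of them, either $V$ sends more than $2\omega\tau$ to $T$, or $R$ sends more than $\tau/100\ge2\omega\tau$ to $V$. No mass ever enters the set $\{R,V\}$ or the action $R$. Each alternative therefore occurs at most $1/(2\omega\tau)$ times, which contradicts the choice of $J$. Since $x_R$ is non-increasing, $\bar x_R\le0.01$.

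**4) The limit is positive.** The reservoir loses mass only when $x_R>1/200-2\omega$, and the valve only when $x_V>\omega$. Each loses at most a fraction $2\tau$ per iteration. Both therefore keep mass at least $\omega/2$.

An action receives at most $\tau\le\omega$ per iteration. The valve receives mass only when $x_V<2\omega$, so $x_V\le3\omega$ always. A base action $w$ receives mass only if $x_w<\omega$, or if $x_w<x_v+2\omega$ for some lower-level $v$ that is either $V$ or a base action. By induction on the level, $x_w\le3\omega\operatorname{lev}(w)\le21\omega$ at all times. Thus

$$
\bar x_T\ge1-0.01-3\omega-21n_0\omega>0.9.
$$

By Proposition 1, no arc is open at $\bar x$. Applied to the arcs leaving $T$, this gives $\bar x_v\ge\omega$ throughout the base network. Hence $\min_i\bar x_i\ge\omega/2\ge1/(2000n)$, and the run terminates by Proposition 1. ∎

### Proof of Corollary 1

Given $N$, compute $x(0)$ as in Theorem 1. An index $k$ as in i) satisfies $x_R(k)\le0.91$ if $\mathcal M$ halts on $N$, and $x_R(k)\ge0.99$ otherwise. The iterate $x(k)$ can be computed exactly, so this would decide halting. Given a bound as in ii), one could decide halting by running (1) for that many iterations and testing for equilibrium. ∎

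### Proof of Theorem 2

Apply Lemma 2 to the base network together with one isolated action, of level 0 and load function $\varphi(s)=s$. All utilities have the form $a_i-x_i$. Choose $\tau_0$ and initialize the base network as in the proof of Theorem 1, with $\varepsilon=\omega\tau/4$. Put the remaining mass on the isolated action.

Part 2 of that proof applies, with "dormant" now meaning $x_X-x_Y=\omega$. If $\mathcal M$ does not halt, then $x_X\ge\omega$ forever. If it halts, then (11) holds. No arc enters the set formed by $X$, the core and the feeders, so $\bar x_X\le\omega-\frac34\omega\tau$. An approximation with error at most $\omega\tau/4$ would distinguish the two cases. ∎

### Proof of Theorem 3

**1) The stopping time.** We use the standard potential $\Phi(x)=\sum_i\int_0^{x_i}u_i(s)\,ds$, whose values on $\mathcal S$ lie in an interval of length $U$. Consider an iteration that moves total mass $f$ and changes the state by $\Delta$. Then $\|\Delta\|_\infty\le n\tau$ and $\|\Delta\|_1\le2f$, so

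$$
\Phi(x+\Delta)-\Phi(x)\ge\sum_iu_i(x_i)\Delta_i-\frac L2\sum_i\Delta_i^2\ge(c_{\min}-Ln\tau)f\ge\frac{c_{\min}}2f.
$$

The last step uses $\theta\le L$ and the bound on $\tau$. Before time $k_0$ we have $f>\tau^2$, which gives the bound on $k_0$.

**2) The remaining displacement.** Let $\xi=x(k_0)$, and number the actions so that $u_1(\xi_1)\ge\dots\ge u_n(\xi_n)$. Put $e_i(k)=u_i(x_i(k))-u_i(\xi_i)$. We prove by induction on $k\ge k_0$ that

$$
e_i(k)\le iLn\tau\qquad\text{for all }i. \tag{12}
$$

This is clear at $k_0$. If it holds at $k$, then $\xi_i-x_i(k)\le Ln^2\tau/\theta$ for all $i$. Conservation of mass gives

$$
\|x(k)-\xi\|_1\le2Ln^3\tau/\theta, \tag{13}
$$

and hence $|e_i(k)|\le c_{\min}/2$ for all $i$.

Fix $i$. If $\xi_i\le\tau$, then $e_i\le L\tau$ at all times. If $i$ envies nothing at time $k$, then $e_i(k+1)\le e_i(k)$.

In the remaining case, $\xi_i>\tau$ and $i$ envies some $j$ at time $k$. Since $|e_i(k)|,|e_j(k)|\le c_{\min}/2$, we have $u_j(\xi_j)>u_i(\xi_i)$, so $j<i$. By the definition of $k_0$, action $i$ envies nothing at $\xi$. Therefore

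$$
u_j(\xi_j)-u_i(\xi_i)\le c_{ij}<u_j(x_j(k))-u_i(x_i(k)).
$$

It follows that $e_i(k)<e_j(k)\le(i-1)Ln\tau$. Action $i$ loses at most $n\tau$ in one iteration, so $e_i(k+1)\le iLn\tau$. This proves (12), and with it (13), for all $k\ge k_0$. ∎

### Proof of Proposition 2

Search for an index $k$, a set of actions $I$ and a rational $\eta\in(0,\delta]$ such that

$$
\sum_{i\notin I}x_i(k)\le\eta,\qquad u_i(x_i(k))-u_j(x_j(k))+c_{ij}\ge2L\eta\quad(i\in I,\ j\ne i).
$$

When they are found, output $x(k)$. If $\bar x$ is strict, the search succeeds with $I$ equal to the support of $\bar x$, a small $\eta$ and a large $k$.

Suppose that the search succeeds. As long as no action of $I$ has sent mass since time $k$, every coordinate stays within $\eta$ of its value at time $k$. The second inequality then shows that no action of $I$ envies anything. By induction this persists forever, and so $\|\bar x-x(k)\|_\infty\le\eta\le\delta$. ∎
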